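\documentclass[11pt,oneside]{amsart}
\title[Sample complexity of stochastic linear RNNs]{The sample complexity of path classification by stochastic linear recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{Cor}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{notation}[theo]{Notation}
\newtheorem{Prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{abstract}
We determine how much data is needed to classify paths with a noisy linear recurrent neural network whose pre-processing and read-out maps are trained. For $n$ neurons, $r$ input channels, $m$ samples and a signal-to-noise ratio $K$, we bound the uniform deviation of the empirical risk from the risk by a universal multiple of $\sqrt{D/m}$, where $D=1+\min\{K^2,\,n+rK,\,rn,\,rq\}$. Here $q$ is an explicit integer that grows like $\log K/\log\log K$ when the other parameters are fixed. The bound needs no constraint on the shift, no stability and no non-degeneracy of the noise, and it is smaller than that of Boutaib, Bartolomaeus, Nestler and Rauhut for all values of the parameters. We show that, in the worst case over connectivity matrices, it is optimal up to a universal constant in every regime and for every learning rule. For Gaussian connectivity matrices and a fixed time horizon, we show that it has the right order with high probability.
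\end{abstract}
\maketitle

\section{Introduction}
A recurrent neural network (RNN) reads a data stream as it arrives and compresses it into a hidden state of fixed size. In biological networks this state is continually perturbed by noise, which limits what the network can express and therefore how much it can overfit. Boutaib, Bartolomaeus, Nestler and Rauhut quantified this effect for continuous-time linear RNNs with a fixed connectivity matrix $W$. Their main result \cite[Theorem 3.8]{BBNR} states that, with probability at least $1-\delta$ over $m$ labelled paths of $L^2$-norm at most $R$, the risk and the empirical risk of every hypothesis differ by at most
\begin{equation}\label{eq:old}
\frac{4}{\sqrt{2\pi m\lambda_{\min}(A)}}\left(\Theta+\Lambda R\left(\int_0^T\big\|e^{(W-I)t}\big\|^2\dd t\right)^{1/2}\right)+\frac{2+5\sqrt{\log(2/\delta)/2}}{\sqrt m}.
\end{equation}
Here $A$ is the covariance of the hidden state at the final time $T$, and $\Lambda$ and $\Theta$ bound the pre-processing map and the shift of the read-out. This estimate raises several questions:
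\begin{itemize}
\item Does the amount of data really have to grow with $\Theta$, or with the instability of the dynamics?
\item The bound blows up as the noise vanishes, although only finitely many parameters are trained. What is the correct dependence on the noise level?
\item Is there a matching lower bound, in particular for random connectivity matrices?
\end{itemize}
We answer them as follows. Let $n$ be the number of neurons, $r$ the dimension of the paths and $K$ the signal-to-noise ratio defined in \eqref{eq:K}, which equals $\Lambda R/\sigma$ for isotropic noise of intensity $\sigma$. Let $\tau>0$ satisfy $T\|W-I\|\le\tau$ and put
\begin{equation}\label{eq:D}
D=1+\min\left\{K^2,\ n+rK,\ rn,\ rq\right\},\qquad q=\min\left\{p\in\mathbb N^*:\ (p/\tau)^p\ge K/\sqrt r\right\}.
\end{equation}
We prove that the uniform deviation is at most of order $\sqrt{D/m}$ (Theorem \ref{thm:main}). For every value of $(n,r,K,\tau)$ we also construct a network for which no learning rule has a worst-case excess risk of smaller order than $\min\{1,\sqrt{D/m}\}$ (Theorem \ref{thm:lower}). The constants are universal and no logarithmic factor is lost. Let us comment on the terms of \eqref{eq:D}:
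\begin{itemize}
\item The terms $K^2$ and $rn$ come from the two classical approaches, by norms and by counting parameters. Their minimum is not the right answer.
\item The term $n+rK$ is linear in the signal-to-noise ratio, and can be polynomially smaller than both. For $r=n^{1/2}$, $K=n^{3/4}$ and $\tau\ge n$, the two classical terms equal $n^{3/2}$, whereas $D$ is of order $n^{5/4}$.
\item The term $rq$ does not depend on $n$ and grows more slowly than $\log K$. It governs large Gaussian reservoirs (Theorem \ref{thm:gauss}). For small noise and a fixed horizon, the sample size they need is proportional to $r\log(1/\sigma)/\log\log(1/\sigma)$ until it saturates at $rn$, whereas the one required by \eqref{eq:old} is proportional to $\sigma^{-2}$.
\end{itemize}

Let us place these results among earlier ones. Vapnik--Chervonenkis and fat-shattering dimensions of recurrent networks and of continuous-time linear systems were estimated in \cite{KS,KOS}, and minimax rates for regression with linear RNNs were studied in \cite{DWZBSS}. In these works the connectivity is trained and the bounds count parameters. Norm-based bounds are available for reservoir systems \cite{GGO}, for state space models \cite{LL} and, uniformly in the time horizon, for stable linear parameter-varying systems \cite{RGPBD}. The last work bounds the Rademacher complexity by the $L^2$-norm of the impulse response, which is also the mechanism behind our term $K^2$. For noisy sigmoid RNNs with $w$ weights and sequences of length $T$, \cite{PA} gives a sample complexity of order $w\log(T/\sigma)$. The separation properties of random linear reservoirs are analysed in \cite{Boutaib}, which does not give generalisation bounds. We are not aware of earlier counterparts of the terms $n+rK$ and $rq$, or of lower bounds, for the model of \cite{BBNR}.

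Section \ref{sec:setup} describes the model. Section \ref{sec:upper} proves the upper bound. Its key step restricts the pre-processing map to a random subspace of dimension of order $rK$, drops all norm constraints, and only then counts parameters. Section \ref{sec:lower} constructs the networks that attain the bound, and Section \ref{sec:gauss} treats Gaussian connectivity matrices.

\section{The learning setup}\label{sec:setup}
\subsection{The network and its hypothesis class}
We use the model and the notation of \cite{BBNR}. For matrices and operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Hilbert--Schmidt and nuclear norms. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

Fix $T>0$, $W\in\R^{n\times n}$ and $\Sigma\in\R^{n\times d}$, and let $W_0=W-I$. Inputs belong to
\[\mathcal B_R=\left\{x\in\mathcal C([0,T],\R^r):\ \|x\|_{L^2}\le R\right\}.\]
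Given a pre-processing map $u\in\R^{n\times r}$ and a $d$-dimensional Brownian motion $B$, the hidden state solves
\[\dd y(t)=\big(W_0y(t)+ux(t)\big)\dd t+\Sigma\,\dd B(t),\qquad y(0)=0.\]
Thus $y(T)$ is Gaussian, with mean and covariance
\[\nu_{x,u}=\int_0^Te^{W_0t}u\,x(T-t)\,\dd t,\qquad A=\int_0^Te^{W_0t}\Sigma\Sigma^\top e^{W_0^\top t}\dd t.\]
The network returns the random label $H_{u,\omega,b}(x)=\mathrm{sign}(\inner{y(T)}{\omega}+b)$, where $\mathrm{sign}(0)=1$. Our hypothesis class is
\[\mathcal H_\Lambda=\left\{H_{u,\omega,b}:\ \|u\|\le\Lambda,\ \|\omega\|_2=1,\ b\in\R\right\}.\]
The class $\mathcal H_{\Theta,\Lambda}$ to which \eqref{eq:old} applies is the subclass where $|b|\le\Theta$.

\subsection{Loss function and risk}
For $H=H_{u,\omega,b}$, let $p_H(x)=\Prob(H(x)=1)$. With $\Phi$ the standard Gaussian distribution function,
\begin{equation}\label{eq:pH}
p_H(x)=\Phi\left(\frac{\inner{\nu_{x,u}}{\omega}+b}{\sqrt{\omega^\top A\omega}}\right)\ \text{ if }A\omega\ne0,\qquad p_H(x)=\mathbf 1_{\inner{\nu_{x,u}}{\omega}+b\ge0}\ \text{ otherwise}.
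\end{equation}
The loss on a labelled path $(x,v)$ is $\Prob(H(x)\neq v)=\frac{1+v}2-v\,p_H(x)$. Given a distribution $\mathcal D$ on $\mathcal B_R\times\{-1,1\}$ and a sample $(X,V)=\{(x_i,v_i)\}_{i=1}^m\sim\mathcal D^m$, the risk $R(H)$ and the empirical risk $\widehat R_{(X,V)}(H)$ are the averages of this loss under $\mathcal D$ and over the sample.

\section{Generalisation error bounds}\label{sec:upper}
\subsection{The signal-to-noise ratio}
The input and the noise reach the read-out through the same trajectory of the adjoint system.
\begin{notation}
We write $g_\omega(t)=e^{W_0^\top t}\omega$ and $\check x(t)=x(T-t)$, so that
\begin{equation}\label{eq:dual}
\inner{\nu_{x,u}}{\omega}=\langle u^\top g_\omega,\check x\rangle_{L^2},\qquad \omega^\top A\omega=\|\Sigma^\top g_\omega\|_{L^2}^2.
\end{equation}
The signal-to-noise ratio is
\begin{equation}\label{eq:K}
K=\Lambda R\,\sup_{\omega\ne0}\frac{\|g_\omega\|_{L^2}}{\sqrt{\omega^\top A\omega}}.
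\end{equation}
If $A$ is singular, then $K=q=\infty$ and $D=1+rn$.
\end{notation}
Directly from these formulas,
\begin{equation}\label{eq:Kbounds}
K\le\frac{\Lambda R}{\sqrt{\lambda_{\min}(A)}}\left(\int_0^T\|e^{W_0t}\|^2\dd t\right)^{1/2}\qquad\text{and}\qquad K\le\frac{\Lambda R}{\sqrt{\lambda_{\min}(\Sigma\Sigma^\top)}}.
\end{equation}
The second bound involves neither $W$ nor $T$, and is an equality for $\Sigma=\sigma I$. The first can be exponentially loose: for $W_0=\mathrm{diag}(1,0)$ and $\Sigma=\sigma I$, it overestimates $K$ by the factor $\sqrt{(e^{2T}-1)/(2T)}$.

\subsection{Rademacher complexity and quadratic sets}
For a bounded set $\mathcal Z\subset\R^m$, let $\Rad(\mathcal Z)=\frac1m\E\sup_{z\in\mathcal Z}\sum_i\varepsilon_iz_i$, where the $\varepsilon_i$ are independent uniform signs. We equip $\R^m$ with the Euclidean norm $\|z\|_m=(\frac1m\sum_iz_i^2)^{1/2}$ and apply $\Phi$ to vectors entry by entry. We will use the following classical results.

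\begin{theo}\label{thm:tools}\
\begin{enumerate}
\item \cite{MRT} Let $\mathcal G$ be a class of $[0,1]$-valued functions whose restriction to any $m$ points has Rademacher complexity at most $a$. For an i.i.d.\ sample of size $m$, each of the two one-sided suprema over $\mathcal G$ of the difference between the mean and the empirical mean is at most $2a+\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.
\item \cite{MRT,Maurer} Applying an $a$-Lipschitz function to each entry multiplies $\Rad$ by at most $a$. Moreover, if real-valued functions $f_i$ and $\R^2$-valued functions $F_i$ satisfy $|f_i(\theta)-f_i(\theta')|\le\|F_i(\theta)-F_i(\theta')\|_2$ for all $\theta,\theta'$, then, for independent uniform signs,
\[\E\sup_\theta\sum_i\varepsilon_if_i(\theta)\le\sqrt2\,\E\sup_\theta\sum_i\sum_{k=1}^2\varepsilon_{ik}F_i(\theta)_k.\]
\item \cite{Warren,GJ} Any $k\ge N$ polynomials of degree at most $2$ in $N$ variables have at most $(16ek/N)^N$ sign patterns.
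\item \cite{Haussler} For $0<\gamma\le1$, a subset of $[0,1]^m$ that has pseudo-dimension at most $k$ and is $\gamma$-separated for $\|\cdot\|_m$ has at most $e(k+1)(2e/\gamma^2)^k$ elements.
\item \cite{Dudley,Vershynin} If $\mathcal Z\subset[0,1]^m$ has packing numbers $\mathcal N(\gamma)$ for $\|\cdot\|_m$, then $\Rad(\mathcal Z)\le\frac C{\sqrt m}\int_0^1\sqrt{\log\mathcal N(\gamma)}\,\dd\gamma$.
\end{enumerate}
\end{theo}

We call $\mathcal Q\subset\R^m$ a \emph{quadratic set with $N$ parameters} if it is the image of a polynomial map $\R^N\to\R^m$ of degree at most $2$. In the next lemma, no realisation of the random set is required to approximate all of $\mathcal Z$.

\begin{lemma}\label{lem:chain}
Let $\mathcal Z\subset\R^m$ and $N\ge1$. Assume that for every $j\in\mathbb N^*$ there is a random quadratic set $\mathcal Q_j$ with at most $jN$ parameters such that
\[\Prob\big(\dist(z,\mathcal Q_j)\le1/j\big)\ge1/2\qquad\text{for each }z\in\mathcal Z,\]
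the distance being taken for $\|\cdot\|_m$. Then $\Rad(\Phi(\mathcal Z))\le C\sqrt{N/m}$.
\end{lemma}
\begin{proof}
Since $2^t>16et$ for $t\ge9$, Theorem \ref{thm:tools}(3) shows that every realisation of $\mathcal Q_j$ has pseudo-dimension at most $9jN$. The same holds for $\Phi(\mathcal Q_j)$ because $\Phi$ is increasing.

Let $0<\gamma\le1$ and $j=\lceil4/\gamma\rceil$. Take $k$ points of $\mathcal Z$ whose images under $\Phi$ are $\gamma$-separated. By linearity of the expectation, some realisation of $\mathcal Q_j$ is within distance $\gamma/4$ of at least $k/2$ of them. The Lipschitz constant of $\Phi$ is less than $1$, so for this realisation $\Phi(\mathcal Q_j)$ contains at least $k/2$ points that are $\gamma/2$-separated. Theorem \ref{thm:tools}(4) gives
\[\log k\le C\,\frac N\gamma\log\frac4\gamma.\]
As $\sqrt{\gamma^{-1}\log(4/\gamma)}$ is integrable on $(0,1)$, we conclude by Theorem \ref{thm:tools}(5).
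\end{proof}

\subsection{Two approximation lemmas}
Random projections are a familiar source of margin bounds, see for example \cite{KD}. On their own they give an error of order $k^{-1/2}$ in dimension $k$. We obtain the order $k^{-1}$ by following a random projection with the randomised range finder of Halko, Martinsson and Tropp \cite[Theorem 10.5]{HMT}, whose short analysis we reproduce. Related estimates for random sections of ellipsoids are proved in \cite{HKNPU}.

\begin{lemma}\label{lem:sketch}
Let $L$ be a linear map between Euclidean spaces, $u$ a vector of its domain and $k\in\mathbb N^*$. Let $U$ be the span of independent standard Gaussian vectors $\xi_1,\dots,\xi_{3k+1}$ of the domain. Then
\[\E\,\dist(Lu,LU)^2\le\frac{\|L\|_*^2\|u\|_2^2}{k^2}.\]
\end{lemma}
\begin{proof}
We may assume that the domain has dimension larger than $k$, since otherwise it equals $U$ almost surely. The vector $w=u-\frac1k\sum_{l\le k}\inner{\xi_l}{u}\xi_l$ satisfies
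\[\E\,ww^\top=\frac{\|u\|_2^2I+uu^\top}{k}\preceq\frac{2\|u\|_2^2}{k}I.\]
Let $\Xi$ be the matrix whose columns are the other $2k+1$ Gaussian vectors, and $P$ the orthogonal projection onto the range of $L\Xi$. The vector $L(u-w)+PLw$ belongs to $LU$, and $P$ is independent of $w$. Hence
\begin{equation}\label{eq:twostep}
\E\,\dist(Lu,LU)^2\le\E\|(I-P)Lw\|_2^2\le\frac{2\|u\|_2^2}k\,\E\|(I-P)L\|_F^2.
\end{equation}
Let $s_1\ge s_2\ge\cdots$ be the singular values of $L$. Let $(V_1,V_2)$ be an orthogonal matrix of right singular vectors, with $V_1$ containing the first $k$. The matrices $\Xi_i=V_i^\top\Xi$ are independent and standard Gaussian. The pseudo-inverse of the $k\times(2k+1)$ matrix $\Xi_1$ satisfies $\Xi_1\Xi_1^\dagger=I$ almost surely, and $\E\|\Xi_1^\dagger\|_F^2=1$ by the formula for the mean of an inverse Wishart matrix. Since $(I-P)L\Xi=0$,
\begin{align*}
\E\|(I-P)L\|_F^2&\le\E\|L-L\Xi\Xi_1^\dagger V_1^\top\|_F^2=\E\|LV_2V_2^\top-LV_2\Xi_2\Xi_1^\dagger V_1^\top\|_F^2\\
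&=\|LV_2\|_F^2\big(1+\E\|\Xi_1^\dagger\|_F^2\big)=2\sum_{l>k}s_l^2.
\end{align*}
Finally, $\sum_{l>k}s_l^2\le\frac1k\big(\sum_{l\le k}s_l\big)\big(\sum_{l>k}s_l\big)\le\|L\|_*^2/(4k)$. Inserting these bounds in \eqref{eq:twostep} gives the claim.
\end{proof}

In \cite{BBNR}, the exponential series is truncated to approximate the empirical risk minimiser, with an error that contains the factor $e^{\|W_0\|T}$. A Legendre expansion avoids this factor and gives an error relative to $\|g_\omega\|_{L^2}$, which is the quantity controlled by $K$.

\begin{lemma}\label{lem:legendre}
Assume that $T\|W_0\|\le\tau$. For $p\in\mathbb N^*$, let $\Pi_p$ be the orthogonal projection of $L^2([0,T],\R^n)$ onto the polynomials of degree less than $p$. Then
\[\|g_\omega-\Pi_pg_\omega\|_{L^2}\le(\tau/p)^p\|g_\omega\|_{L^2}.\]
\end{lemma}
\begin{proof}
The $p$-th derivatives of the orthonormal Legendre polynomials $P_k$ of $[0,T]$, $k\ge p$, are orthogonal for the weight $(t(T-t))^p$, with squared norms $(k+p)!/(k-p)!\ge(2p)!$. As $g_\omega$ is entire, its Legendre series can be differentiated term by term. Using $g_\omega^{(p)}=(W_0^\top)^pg_\omega$, we get
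\[(2p)!\,\|g_\omega-\Pi_pg_\omega\|_{L^2}^2\le\int_0^T(t(T-t))^p\|g_\omega^{(p)}(t)\|_2^2\,\dd t\le(\tau/2)^{2p}\|g_\omega\|_{L^2}^2.\]
The claim follows from $(2p)!\ge(2p/e)^{2p}$ and $e<4$.
\end{proof}

\subsection{Main result}
\begin{theo}\label{thm:main}
Let $\Lambda,R,\tau>0$, let $W$ satisfy $T\|W_0\|\le\tau$ and let $\Sigma$ be arbitrary. Define $K$ by \eqref{eq:K} and $D$ by \eqref{eq:D}. Let $\mathcal D$ be a distribution on $\mathcal B_R\times\{-1,1\}$, $(X,V)\sim\mathcal D^m$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[\sup_{H\in\mathcal H_\Lambda}\left|R(H)-\widehat R_{(X,V)}(H)\right|\le\frac1{\sqrt m}\min\left\{C\sqrt D,\ 1+\frac{4K}{\sqrt{2\pi}}\right\}+\sqrt{\frac{\log(6/\delta)}{2m}},\]
where $C$ is a universal constant.
\end{theo}
\begin{proof}
We prove one bound for each term of \eqref{eq:D}. These bounds are deterministic, so the smallest can be selected without a union bound.

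Fix $x_1,\dots,x_m\in\mathcal B_R$ and their labels. By the formula for the loss and the symmetry of the signs $\varepsilon_i$, the losses of any set of hypotheses have the same Rademacher complexity as the vectors $(p_H(x_i))_{i\le m}$. Define the linear maps
\[\Gamma_\omega u=u^\top g_\omega\in L^2([0,T],\R^r),\qquad Sf=\big(\inner{f}{\check x_i}_{L^2}\big)_{i\le m}\in\R^m.\]
When $\R^{n\times r}$ carries the norm $\|\cdot\|_F$ and $\R^m$ the norm $\|\cdot\|_m$, we have
\begin{equation}\label{eq:HS}
\|\Gamma_\omega\|_F^2=r\|g_\omega\|_{L^2}^2,\qquad\|S\|_F^2=\frac1m\sum_{i=1}^m\|x_i\|_{L^2}^2\le R^2.
\end{equation}
Let $\mathbf 1=(1,\dots,1)$. If $A$ is positive definite, \eqref{eq:pH} and \eqref{eq:dual} show that the vectors $(p_H(x_i))_{i\le m}$ form the set $\Phi(\mathcal Z)$, where
\[\mathcal Z=\left\{S\Gamma_\omega u+\beta\mathbf 1:\ \|u\|\le\Lambda,\ \omega^\top A\omega=1,\ \beta\in\R\right\}.\]
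Every $\omega$ occurring here satisfies $\Lambda R\|g_\omega\|_{L^2}\le K$.

\smallskip
\emph{Step 1: the term $rn$.} Without the constraints on $u$ and $\omega$, the set $\mathcal Z$ becomes a quadratic set $\mathcal Q$ with $rn+n+1$ parameters. Since $\mathbf 1_{z\ge0}=\lim_{s\to\infty}\Phi(s^2z+s)$, the vectors $(p_H(x_i))_{i\le m}$ lie in the closure of $\Phi(\mathcal Q)$, whether or not $A$ is singular. By Lemma \ref{lem:chain} with $\mathcal Q_j=\mathcal Q$, their Rademacher complexity is at most $C\sqrt{rn/m}$, and Theorem \ref{thm:tools}(1) applies. This settles the case $K=\infty$, so we assume from now on that $A$ is positive definite.

\smallskip
\emph{Step 2: the term $K^2$.} Consider the vectors $z=S\Gamma_\omega u$ with $u,\omega$ as in $\mathcal Z$. They have entries in $[-K,K]$, and their Rademacher complexity is at most $\frac K{Rm}\E\|\sum_i\varepsilon_i\check x_i\|_{L^2}\le K/\sqrt m$. We split the class into three parts according to the value of $\beta$.

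On the part $|\beta|\le K$, contraction bounds the complexity of $\Phi(z+\beta\mathbf 1)$ by $2K/\sqrt{2\pi m}$. On the part $\beta>K$, we use that $\Phi'(z_i+s)\le\Phi'(s-K)$ for $s\ge K$. This gives
\[|\Phi(z_i+\beta)-\Phi(z_i'+\beta')|\le\frac{|z_i-z_i'|}{\sqrt{2\pi}}+|\Phi(\beta-K)-\Phi(\beta'-K)|.\]
We apply Theorem \ref{thm:tools}(2) with $F_i=\sqrt2\,\big(z_i/\sqrt{2\pi},\,\Phi(\beta-K)-\frac34\big)$. Since $|\Phi(\beta-K)-\frac34|\le\frac14$, the complexity of this part is at most $\frac2{\sqrt m}\big(\frac K{\sqrt{2\pi}}+\frac14\big)$. The part $\beta<-K$ is symmetric. Theorem \ref{thm:tools}(1), used at level $\delta/6$ for each part and each side, gives the bound with $1+4K/\sqrt{2\pi}$. This number is at most $2\sqrt{1+K^2}$.

\smallskip
\emph{Step 3: the term $n+rK$.} Let $j\in\mathbb N^*$ and $k=\lceil2jrK\rceil$. Let $U\subset\R^{n\times r}$ be the span of $3k+1$ independent standard Gaussian matrices. Since $S\Gamma_\omega u$ is bilinear in $(\omega,u)$,
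\[\mathcal Q_j=\left\{S\Gamma_\omega u'+\beta\mathbf 1:\ u'\in U,\ \omega\in\R^n,\ \beta\in\R\right\}\]
is a quadratic set with $n+3k+2\le6j(1+n+rK)$ parameters. Fix $z=S\Gamma_\omega u+\beta\mathbf 1\in\mathcal Z$ and put $L=S\Gamma_\omega$. By \eqref{eq:HS},
\[\|L\|_*\|u\|_F\le\|S\|_F\|\Gamma_\omega\|_F\,\sqrt r\Lambda\le r\Lambda R\|g_\omega\|_{L^2}\le rK.\]
As $LU+\beta\mathbf 1\subset\mathcal Q_j$, Lemma \ref{lem:sketch} gives $\E\dist(z,\mathcal Q_j)^2\le1/(4j^2)$. Thus $\dist(z,\mathcal Q_j)\le1/j$ with probability at least $3/4$. Lemma \ref{lem:chain} yields $\Rad(\Phi(\mathcal Z))\le C\sqrt{(1+n+rK)/m}$, and Theorem \ref{thm:tools}(1) applies.

\smallskip
\emph{Step 4: the term $rq$.} If $K\le\sqrt r$, then $K^2\le rq$ and Step 2 suffices. Otherwise $(\tau/q)^q\le\sqrt r/K<1$. For $j\in\mathbb N^*$ and $p=jq$, we then have
\[(\tau/p)^p=\big((\tau/q)^q\big)^j\,j^{-p}\le\frac{\sqrt r}{jK}.\]
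By Lemma \ref{lem:legendre}, for $u,\omega$ as in $\mathcal Z$ we can write $\Gamma_\omega u=u^\top\Pi_pg_\omega+h$ with $\|h\|_{L^2}\le\sqrt r/(jR)$. The first term lies in the space of $\R^r$-valued polynomials of degree less than $p$, which has dimension $rp$. By \eqref{eq:HS}, the $(r+1)$-th singular value of $S$ is at most $R/\sqrt r$, so $Sh$ is within distance $1/j$ of the span of the $r$ leading left singular vectors of $S$. Hence all of $\mathcal Z$ is within distance $1/j$ of a linear subspace of dimension at most $rp+r+1\le3jrq$. Lemma \ref{lem:chain} gives $\Rad(\Phi(\mathcal Z))\le C\sqrt{rq/m}$, and a last application of Theorem \ref{thm:tools}(1) ends the proof.
\end{proof}

\begin{rem}
By \eqref{eq:Kbounds} and the inequality $\sqrt{\log(6/\delta)/2}<1+\sqrt{\log(2/\delta)/2}$, the bound of Theorem \ref{thm:main} is smaller than \eqref{eq:old} for all values of the parameters, constants included, although it applies to a larger class.
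\end{rem}

\begin{Cor}\label{cor:PAC}
In the setting of Theorem \ref{thm:main}, let $\varepsilon\in(0,1)$ and $m\ge C(D+\log(1/\delta))/\varepsilon^2$. With probability at least $1-\delta$, every $\widehat H\in\mathcal H_\Lambda$ that minimises the empirical risk up to $\varepsilon/2$ satisfies $R(\widehat H)\le\inf_{H\in\mathcal H_\Lambda}R(H)+\varepsilon$.
\end{Cor}
\begin{proof}
For $C$ large enough, the bound of Theorem \ref{thm:main} is at most $\varepsilon/4$. On the event where it holds, $R(\widehat H)\le\widehat R_{(X,V)}(\widehat H)+\varepsilon/4\le\widehat R_{(X,V)}(H)+3\varepsilon/4\le R(H)+\varepsilon$ for every $H\in\mathcal H_\Lambda$.
\end{proof}

\section{A study of the minimax risk}\label{sec:lower}
We now show that Theorem \ref{thm:main} cannot be improved in terms of $(n,r,K,\tau)$ by more than a constant factor. A learning rule maps a sample to a possibly random classifier $\widehat H$, which need not be an RNN. For a given network, define
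\[\mathcal E_m=\inf_{\widehat H}\sup_{\mathcal D}\Big(\E R(\widehat H)-\inf_{H\in\mathcal H_\Lambda}R(H)\Big),\qquad\mathcal U_m=\sup_{\mathcal D}\,\E\sup_{H\in\mathcal H_\Lambda}\big|R(H)-\widehat R_{(X,V)}(H)\big|,\]
where $\mathcal D$ ranges over the distributions on $\mathcal B_R\times\{-1,1\}$. Using approximate empirical risk minimisers, and integrating the tail bound of Theorem \ref{thm:main}, we get
\begin{equation}\label{eq:EU}
\mathcal E_m\le2\,\mathcal U_m\le C\min\big\{1,\sqrt{D/m}\big\}.
\end{equation}
In the rest of the paper $\Sigma=\sigma I$ with $\sigma>0$, so that $K=\Lambda R/\sigma$.

\subsection{A reduction to margins}
There is a universal $C_1\ge2$ such that, for all $p$ and $k$, at least half of the matrices $s\in\{-1,1\}^{p\times k}$ satisfy $\|s\|\le C_1\sqrt{\max\{p,k\}}$, see \cite[Theorem 4.4.5]{Vershynin}. We fix $\gamma=1/C_1$.

\begin{notation}
We say that the network \emph{fits $N$ paths} if there are distinct $x^1,\dots,x^N\in\mathcal B_R$ such that, for at least half of the vectors $s\in\{-1,1\}^N$, some $H\in\mathcal H_\Lambda$ satisfies $\Prob(H(x^i)=s_i)\ge\Phi(\gamma)$ for all $i$.
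\end{notation}
Every network fits one path, by a suitable choice of $b$. The next statement is the usual hypercube argument of Assouad (see \cite{Tsybakov}), adapted to random labels.

\begin{lemma}\label{lem:assouad}
If the network fits $N$ paths, then $\mathcal E_m\ge c\min\{1,\sqrt{N/m}\}$ for all $m$.
\end{lemma}
\begin{proof}
Let $\eta=\frac\gamma9\min\{1,\sqrt{N/m}\}$. Under $\mathcal D_s$, let $x$ be uniform on $\{x^1,\dots,x^N\}$ and let $\E[v\mid x=x^i]=\eta s_i$. A classifier whose label at $x^i$ has mean $a_i\in[-1,1]$ has risk $\frac12-\frac\eta{2N}\sum_is_ia_i$. We draw $s$ uniformly at random.

By concavity, $2\Phi(\gamma)-1\ge2\gamma/3$. The best risk in $\mathcal H_\Lambda$ is therefore at most $\frac12-\frac{\eta\gamma}3$ for half of the vectors $s$. It is always at most $\frac12$, as one sees by taking $u=0$ and $b=0$. Its average is thus at most $\frac12-\frac{\eta\gamma}6$.

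If $s$ and $s'$ differ in one coordinate, the Kullback--Leibler divergence of $\mathcal D_s^m$ from $\mathcal D_{s'}^m$ is $\frac{m\eta}N\log\frac{1+\eta}{1-\eta}\le\frac{4m\eta^2}N$. By Pinsker's inequality, the output of any learning rule satisfies $\E s_ia_i\le\eta\sqrt{2m/N}\le\gamma/6$ for each $i$. Its average risk is then at least $\frac12-\frac{\eta\gamma}{12}$, so $\mathcal E_m\ge\eta\gamma/12$.
\end{proof}

It is convenient to rescale time. Put $M=TW_0^\top$ and $g(t)=e^{tM}\omega$ for $t\in[0,1]$. From now on, $L^2$ refers to the interval $[0,1]$. A continuous function $\psi:[0,1]\to\R^r$ with $\|\psi\|_{L^2}=1$ defines the path $x(t)=RT^{-1/2}\psi(1-t/T)$ of $\mathcal B_R$. For $u=\Lambda a$ with $\|a\|\le1$, and $b=0$, the formulas \eqref{eq:pH} and \eqref{eq:dual} become
\begin{equation}\label{eq:score}
p_H(x)=\Phi\left(K\,\frac{\langle a^\top g,\psi\rangle_{L^2}}{\|g\|_{L^2}}\right).
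\end{equation}
This expression does not depend on the length of $\omega\neq0$. Choosing $W$ with $T\|W_0\|\le\tau$ amounts to choosing $M$ with $\|M\|\le\tau$.

\subsection{Labels stored in the read-out}
Let $k_0=\lfloor\tau/(4\pi)\rfloor$ and $J=2k_0+1$. Note that $J\ge\max\{1,\tau/(4\pi)\}$. Our first network keeps most of the energy of each trajectory $g$ in at most $r$ fixed directions. The norm used to achieve this is a version of Rota's renorming \cite{Rota}. That non-normal connectivity can increase the memory of a noisy linear network was observed in \cite{GHS}.

\begin{Prop}\label{prop:readout}
For every integer $1\le N\le\min\{K^2,n,rJ\}$, there is $M$ with $\|M\|\le\tau$ such that the network fits $N$ paths.
\end{Prop}
\begin{proof}
The space of $1$-periodic $\R^r$-valued trigonometric polynomials of degree at most $k_0$ is a direct sum of $r$ lines and $rk_0$ planes, each invariant under differentiation. It therefore has an invariant subspace $E$ of dimension $N$. We equip $E$ with the Euclidean norm
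\[|f|^2=\sum_{k\ge0}\tau^{-2k}\|f^{(k)}(0)\|_2^2,\]
which is finite because $2\pi k_0\le\tau/2$, and identify $E$ isometrically with a subspace of $\R^n$. Set $Mf=f'$ and $a^\top f=f(0)$ on $E$, and extend both maps by zero on $E^\perp$. The definition of $|\cdot|$ gives $\|M\|\le\tau$ and $\|a\|\le1$.

For $\omega=f\in E$, we have $g(t)=f(\cdot+t)$. Hence $a^\top g=f$ and, by Parseval's identity,
\[\|g\|_{L^2}^2=\sum_{k\ge0}\tau^{-2k}\|f^{(k)}\|_{L^2}^2\le\sum_{k\ge0}4^{-k}\|f\|_{L^2}^2=\frac43\|f\|_{L^2}^2.\]
Let $\psi_1,\dots,\psi_N$ be an $L^2$-orthonormal basis of $E$. Given $s\in\{-1,1\}^N$, take $f=\sum_is_i\psi_i$. At $\psi_i$, the argument of $\Phi$ in \eqref{eq:score} has sign $s_i$ and modulus at least $K\sqrt{3/(4N)}\ge\gamma$.
\end{proof}

\subsection{Labels stored in the pre-processing map}
In the remaining constructions $\omega$ is fixed and $u$ varies.

\begin{Prop}\label{prop:input}
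Let $M$ and $\omega\ne0$ be given. Assume that there are $\theta>0$ and a $p$-dimensional subspace $E\subset\R^n$ such that
\begin{equation}\label{eq:theta}
\|w^\top g\|_{L^2}\ge\theta\,\|w\|_2\|g\|_{L^2}\qquad\text{for all }w\in E.
\end{equation}
If $r'\in\{1,\dots,r\}$ and $K\theta\ge\sqrt{\max\{p,r'\}}$, then the network fits $pr'$ paths.
\end{Prop}
\begin{proof}
By leaving $r-r'$ input channels unused, we may assume that $r'=r$. Choose an $n\times p$ matrix $F$ with columns in $E$ such that the coordinates $h_1,\dots,h_p$ of $F^\top g$ are orthonormal in $L^2$. By \eqref{eq:theta}, $\|F\|\le(\theta\|g\|_{L^2})^{-1}$. Let $\psi_{kl}$ be $h_k$ times the $l$-th canonical vector of $\R^r$. For at least half of the sign matrices $s\in\{-1,1\}^{p\times r}$, the matrix
\[a=\frac{\gamma\theta\|g\|_{L^2}}{\sqrt{\max\{p,r\}}}\,Fs\]
has norm at most $1$. At $\psi_{kl}$, the argument of $\Phi$ in \eqref{eq:score} is then $\gamma s_{kl}K\theta/\sqrt{\max\{p,r\}}$, which has sign $s_{kl}$ and modulus at least $\gamma$.
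\end{proof}

To verify \eqref{eq:theta}, we will use the following inequality of Markov type.
\begin{lemma}\label{lem:markov}
A real polynomial $h$ of degree less than $p$ satisfies $|h^{(k)}(0)|\le\frac{p^{2k+1}}{k!}\|h\|_{L^2}$ for all $k\ge0$.
\end{lemma}
\begin{proof}
For $k\le l<p$, the orthonormal Legendre polynomials of $[0,1]$ satisfy
\[|P_l^{(k)}(0)|=\frac{\sqrt{2l+1}}{k!}\,\frac{(l+k)!}{(l-k)!}=\frac{\sqrt{2l+1}}{k!}\prod_{i=1}^k(l+i)(l+1-i)\le\sqrt{2l+1}\,\frac{p^{2k}}{k!}.\]
Expand $h$ in this basis and use the Cauchy--Schwarz inequality with $\sum_{l<p}(2l+1)=p^2$.
\end{proof}

\subsection{Optimality of the generalisation bound}
\begin{theo}\label{thm:lower}
Let $n,r\in\mathbb N^*$ and $T,\Lambda,R,\sigma,\tau>0$. Let $\Sigma=\sigma I$ and $K=\Lambda R/\sigma$, and define $D$ by \eqref{eq:D}. There is a matrix $W$ with $T\|W_0\|\le\tau$ such that, for all $m\in\mathbb N^*$,
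\[c\min\big\{1,\sqrt{D/m}\big\}\le\mathcal E_m\le2\,\mathcal U_m\le C\min\big\{1,\sqrt{D/m}\big\},\]
where $c$ and $C$ are universal constants.
\end{theo}
\begin{proof}
By \eqref{eq:EU} and Lemma \ref{lem:assouad}, it suffices to find a network that fits at least $cD$ paths. If $K<1$, then $D\le2$ and one path is enough. We thus assume that $K\ge1$, in which case $D\le2(D-1)$.

\smallskip
\emph{Case 1: $q\le100\max\{1,\tau\}$.} Then $q\le400\pi J$, so that $D-1\le400\pi(D_1+D_2)$ with
\[D_1=\min\{K^2,n,rJ\},\qquad D_2=\min\{K^2,rK,rn,rJ\}.\]
Proposition \ref{prop:readout} gives a network that fits $\lfloor D_1\rfloor\ge D_1/2$ paths.

To treat $D_2$, let $p\le\min\{n,J\}$ be odd. Let $M$ be block diagonal, with one generator of plane rotations of angular speed $2\pi k$ for each $1\le k\le(p-1)/2$, and zeros elsewhere. Then $\|M\|\le2\pi k_0\le\tau$. For a suitable $\omega$, the non-zero coordinates of $g$ are the $p$ orthonormal functions $1$, $\sqrt2\cos(2\pi kt)$ and $\sqrt2\sin(2\pi kt)$. So \eqref{eq:theta} holds with $\theta=p^{-1/2}$. If $K^2<r$, we take $p=1$ and $r'=\lfloor K^2\rfloor$. Otherwise we take $r'=r$ and let $p$ be the largest odd integer not exceeding $\min\{K^2/r,K,n,J\}$. In both situations Proposition \ref{prop:input} applies, and the network fits $pr'\ge D_2/3$ paths. The better of the two networks fits at least $cD$ paths.

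\smallskip
\emph{Case 2: $q>100\max\{1,\tau\}$.} Put $q'=q-1\ge e^4\max\{1,\tau\}$ and $p=\min\{n,\lfloor q'/2\rfloor\}$. Let $E$ be the span of the first $p$ canonical vectors, $M$ be $\tau$ times the nilpotent shift on $E$ (and zero on $E^\perp$), and $\omega$ be the first canonical vector. Then $\|g\|_{L^2}\le e^\tau$. For $w=(w_0,\dots,w_{p-1})\in E$, the function $h=w^\top g$ is the polynomial $\sum_{k<p}w_k(\tau t)^k/k!$. By Lemma \ref{lem:markov},
\[\|w\|_2\le\sum_{k<p}\frac{|h^{(k)}(0)|}{\tau^k}\le p\sum_{k<p}\Big(\frac p\tau\Big)^k\frac{p^k}{k!}\,\|h\|_{L^2}\le p\,e^p\max\{1,p/\tau\}^p\|h\|_{L^2}.\]
Thus \eqref{eq:theta} holds with $\theta^{-1}=p\,e^{p+\tau}\max\{1,p/\tau\}^p$. Note that $p^{3/2}e^{p+\tau}\le e^{2p+\tau}\le e^{2q'}$. By the minimality of $q$,
\[\frac K{\sqrt r}>\Big(\frac{q'}\tau\Big)^{q'}\ge\Big(\frac{q'}\tau\Big)^{p}\Big(\frac{q'}\tau\Big)^{q'/2}\ge\max\{1,p/\tau\}^pe^{2q'}\ge\frac{\sqrt p}\theta.\]
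By Proposition \ref{prop:input}, the network fits $rp\ge r\min\{n,q\}/3\ge(D-1)/3$ paths.
\end{proof}

\begin{rem}
For $K\ge1$, the proof only uses hypotheses with $b=0$. In this range, Theorem \ref{thm:lower} therefore also holds for each of the classes $\mathcal H_{\Theta,\Lambda}$ of \cite{BBNR}.
\end{rem}

\section{Gaussian reservoirs}\label{sec:gauss}
The networks of Section \ref{sec:lower} are designed to be hard, and particular networks can be much easier: for $W_0=0$ the output depends only on the $r$ coordinates of $\int_0^Tx(t)\,\dd t$. We now show that, for a fixed horizon, Theorem \ref{thm:main} has the right order for typical Gaussian connectivity matrices, the kind used in the experiments of \cite{BBNR}. We write $\ell(z)=\log(z+16)/\log\log(z+16)$.

\begin{theo}\label{thm:gauss}
Let $\rho,T>0$ and let $W$ have independent centred Gaussian entries of variance $\rho^2/n$. There are $c',C'>0$, depending only on $\rho$ and $T$, such that the following holds with probability at least $1-(n+1)e^{-n/32}$. For all $r,m\in\mathbb N^*$ and $\Lambda,R,\sigma>0$, with $\Sigma=\sigma I$ and $K=\Lambda R/\sigma$,
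\[c'\min\big\{1,\sqrt{D_*/m}\big\}\le\mathcal E_m\le2\,\mathcal U_m\le C'\min\big\{1,\sqrt{D_*/m}\big\},\]
where $D_*=1+\min\{K^2,\ rn,\ r\,\ell(K/\sqrt r)\}$.
\end{theo}
\begin{proof}
We use the Hessenberg reduction of a Gaussian matrix, as Trotter \cite{Trotter} did in the symmetric case. Fix a unit vector $\omega=w_0$. For $1\le k\le n/2$, write the component of $W^\top w_{k-1}$ orthogonal to $E_k=\spn(w_0,\dots,w_{k-1})$ as $\alpha_kw_k$, with $\alpha_k\ge0$ and $\|w_k\|_2=1$. The vector $w_{k-1}$ is determined by $W^\top w_0,\dots,W^\top w_{k-2}$ and is orthogonal to $w_0,\dots,w_{k-2}$. Conditionally on the former vectors, $W^\top w_{k-1}$ thus has law $\mathcal N(0,\rho^2I/n)$, and $n\alpha_k^2/\rho^2$ is chi-squared with $n-k$ degrees of freedom. We recall the standard bounds $\Prob(\chi_l^2\le l/2)\le e^{-l/16}$ and $\Prob(\|W\|>3\rho)\le e^{-n/2}$, see \cite{LM,DS}. They show that, with the stated probability,
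\[\|W\|\le3\rho\qquad\text{and}\qquad\alpha_k\ge\rho/2\quad\text{for all }1\le k\le n/2.\]
We work on this event, where $\|M\|\le\tau:=T(1+3\rho)$. The definition of $q$ gives $q\le C'\ell(K/\sqrt r)$, so the upper bound follows from \eqref{eq:EU}.

For the lower bound, we verify \eqref{eq:theta} on $E_p$ for $p\le\lfloor n/2\rfloor+1$. For $1\le k<p$, let $M_k$ be the compression of $M$ to $E_k$ and $\pi_k$ its characteristic polynomial. For $j\le k$, the orthogonal projection of $M^j\omega$ onto $E_k$ is $M_k^j\omega$. By the Cayley--Hamilton theorem, $\pi_k(M)\omega$ is therefore orthogonal to $E_k$, whence
\[\pi_k(M)\omega=T^k\alpha_1\cdots\alpha_k\,w_k.\]
The roots of $\pi_k$ have modulus at most $\tau$. So $w_k$ is a linear combination of $\omega,M\omega,\dots,M^k\omega$ whose coefficients have absolute sum at most $\kappa^k$, where $\kappa=2(1+\tau)/(\rho T)\ge1$.

Let $w\in E_p$ be a unit vector and $h=w^\top g$. One of the numbers $|\inner{w}{w_k}|$, $k<p$, is at least $p^{-1/2}$, and $h^{(k)}(0)=\langle w,M^k\omega\rangle$. Hence
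\[\max_{k<p}|h^{(k)}(0)|\ge p^{-1/2}\kappa^{-p}.\]
Put $\lambda=\lceil\max\{8,\kappa,\tau,e^4\tau^2\}\rceil$ and $l=\lambda p$, and let $h_l$ be the Taylor polynomial of $h$ at $0$ of degree $l-1$. Lemma \ref{lem:markov} and Taylor's formula give
\[\|h_l\|_{L^2}\ge p^{-1/2}\kappa^{-p}l^{-2p}\ge2l^{-4p},\qquad\|h-h_l\|_{L^2}\le\frac{e^\tau\tau^l}{l!}\le\Big(\frac{e^2\tau}l\Big)^l\le l^{-l/2}\le l^{-4p}.\]
As $\|g\|_{L^2}\le e^\tau$, the inequality \eqref{eq:theta} holds with $\theta=e^{-\tau}(\lambda p)^{-4p}$. Let $\mu=\lambda e^\tau$. By Proposition \ref{prop:input}, the network fits $pr'$ paths whenever
\[p\le\lfloor n/2\rfloor+1,\qquad1\le r'\le r,\qquad(\mu p)^{5p}\le K/\sqrt{r'}.\]
If $K/\sqrt r\ge\mu^5$, the largest integer $p$ with $(\mu p)^{5p}\le K/\sqrt r$ is at least $c'\ell(K/\sqrt r)$. Taking $r'=r$, we see that the network fits at least $c'r\min\{n,\ell(K/\sqrt r)\}$ paths. If $K/\sqrt r<\mu^5$, we take $p=1$ and $r'=\lfloor K^2/\mu^{10}\rfloor<r$, or a single path if $r'=0$. The network then fits at least $c'(1+K^2)$ paths. In both cases, after decreasing $c'$, it fits at least $c'D_*$ paths, and Lemma \ref{lem:assouad} gives the lower bound.
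\end{proof}

\end{document}
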